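\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Age}{Age}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\First}{First}
\DeclareMathOperator{\Suc}{Succ}
\DeclareMathOperator{\Bit}{Bit}
\DeclareMathOperator{\Goal}{Goal}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bB}{\mathfrak B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}

\title{A Higman Theorem for $\omega$-categorical Algebras}
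\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call an algebra finitely bounded if its signature is finite and its age consists of the finitely generated models of one universal sentence. We prove that a countable $\omega$-categorical structure has a full interpretation in a finitely bounded homogeneous $\omega$-categorical algebra if and only if it is \emph{effective}, meaning that its orbits of tuples can be computed. For finite signatures, this says that the theory is decidable and the Ryll-Nardzewski function is computable. Without effectiveness, there is still a full interpretation in a homogeneous $\omega$-categorical algebra of finite signature. It follows that the constraint satisfaction problem of every effective $\omega$-categorical template is the problem of solving equations of finitely many fixed shapes in the generic algebra of a finitely based locally finite variety.
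\end{abstract}

\maketitle

\section{Introduction}

Systems of equations and disequalities can be solved in polynomial time over the countably infinite vector space $\mathbb Z_p^{(\omega)}$ and over the universal homogeneous semilattice. These are the basic tractable cases in the classification by Bodirsky and Quinn-Gregson~\cite{BQG} of the problems $\Csp(\bA,\neq)$ for $\omega$-categorical abelian groups and semilattices $\bA$. Both algebras have a finite description: a few identities determine their finite subalgebras, and homogeneity determines the rest.

For relational signatures, descriptions of this kind are central to constraint satisfaction. The first-order reducts of \emph{finitely bounded homogeneous} relational structures form the scope of the Bodirsky--Pinsker dichotomy conjecture~\cite{BPP}. This class is narrow. Its CSPs are in NP, its members have at most $2^{n^{O(1)}}$ orbits of $n$-tuples, and none of them interprets an infinite group~\cite{Mac}. It contains neither of the two algebras above. So function symbols add descriptive power, and the question is how much.

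General $\omega$-categorical structures are far more complicated. Their CSPs can be undecidable, even for groups~\cite{BQG} and for stable templates~\cite{BBHS}. They can have arbitrarily high decidable complexity~\cite{BG,GJKMP}, and they can be coNP-intermediate unless $\mathrm P=\mathrm{NP}$~\cite{BG}. Such examples keep their complexity in an infinite list of forbidden substructures. Monadic second-order sentences give finite descriptions of further $\omega$-categorical CSPs~\cite{BKR,GPR}, but only within the polynomial hierarchy.

There are classical ways of making an infinite description finite. Higman~\cite{Hig} proved that a finitely generated group embeds into a finitely presented group exactly when it is recursively presented. Kleene~\cite{Kle} and Craig and Vaught~\cite{CV} axiomatised recursive theories finitely by means of additional predicates. These methods build unbounded computations from a fixed number of elements, which $\omega$-categoricity forbids. An encoding due to Hrushovski (see \cite[Section~7.4]{Hod} and~\cite{GJKMP}) preserves $\omega$-categoricity and makes the signature finite, but in general it gives neither homogeneity nor finitely many axioms. We show that with function symbols all these properties can be had at once, and that computability is the only obstruction.

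\subsection{Results}
Definability always means first-order definability without parameters. A \emph{full interpretation} of $\bB$ in $\bA$ is a surjection $\beta\colon P\to B$, where $P\subseteq A$ is definable, such that a relation $R\subseteq B^n$ is definable in $\bB$ if and only if $\beta^{-1}(R)$ is definable in $\bA$. Thus $\bB$ is exactly the structure that $\bA$ induces on a definable quotient.

A structure $\bA$ is \emph{finitely bounded} if its signature is finite and $\Age(\bA)$ is the class of finitely generated models of a universal sentence. For relational signatures this is the usual notion. An $\omega$-categorical structure is \emph{effective} if its orbits of tuples, and the projections between them, can be computed (Definition~\ref{def:eff}).

\begin{theorem}\label{thm:main}
For a countable $\omega$-categorical structure $\bB$ the following are equivalent.
\begin{enumerate}
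\item $\bB$ is effective.
\item $\bB$ has a full interpretation in a finitely bounded homogeneous $\omega$-categorical algebra $\bA$.
\end{enumerate}
In \textup{(2)} one can arrange that every automorphism of $\bB$ is induced by an automorphism of $\bA$.
\end{theorem}

A part of the proof works without any assumption on $\bB$ beyond $\omega$-categoricity.

\begin{theorem}\label{thm:all}
Every countable $\omega$-categorical structure has a full interpretation in a homogeneous $\omega$-categorical algebra with a finite signature.
\end{theorem}

\subsection{Applications}
If the non-trivial finite members of a variety form a Fra\"iss\'e class, we call its limit the \emph{generic algebra} of the variety.

\begin{corollary}\label{cor:csp}
The following classes of structures with finite relational signature have the same CSPs:
\begin{enumerate}
\item the first-order reducts of effective $\omega$-categorical structures;
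\item the first-order reducts of finitely bounded homogeneous $\omega$-categorical algebras;
\item the structures whose relations are each defined by one equation in the generic algebra of a finitely based locally finite variety of finite signature.
\end{enumerate}
\end{corollary}

So if function symbols are admitted in the scope of the Bodirsky--Pinsker conjecture, one obtains every effectively given $\omega$-categorical CSP. For the algebras $\bA$ in (3), the problem $\Csp(\bA,\neq)$ is always decidable, and every decidable problem reduces in polynomial time to one of these problems (Corollary~\ref{cor:hard}).

\subsection{Outline}
Section~\ref{sect:alg} contains the easy implication of Theorem~\ref{thm:main}. The other implication is proved in three stages.

In Section~\ref{sect:act} we force any $n$ points representing elements of $\bB$ to generate a very large finite set, so that their orbit is cheap to compute relative to the size of this set. Amalgamation is lost, and we restore it by attaching labels of exponential length to finite structures. This stage adapts the homogenisation of classes with forbidden homomorphisms by Cherlin, Shelah and Shi~\cite{CSS} and by Hubi\v cka and Ne\v set\v ril~\cite{HN}. In Section~\ref{sect:semi} the labels are stored in two semilattices, which makes the signature finite. The resulting class has infinitely many axioms, but their violations can be recognised in NP. In Section~\ref{sect:lists} we replace any such set of axioms by a single sentence, using the familiar fact that free amalgamation creates no new cliques. Section~\ref{sect:proofs} assembles the stages.

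\section{Algebras and Interpretations}\label{sect:alg}

\subsection{Homogeneity}
We use the following standard facts~\cite[Chapter~7]{Hod}. A countable structure is $\omega$-categorical if and only if it has finitely many orbits of $n$-tuples for each $n$; we include finite structures. The definable relations are then the unions of orbits, and the structure is uniformly locally finite. In a finite signature, the limit of a uniformly locally finite Fra\"iss\'e class is $\omega$-categorical and has quantifier elimination.

\subsection{Effective structures}

\begin{definition}\label{def:eff}
Let $\bB$ be $\omega$-categorical, and number its orbits of $k$-tuples for every $k\geq 1$. The \emph{$n$-th orbit table} lists, for all $j,k\leq n$ and all $\pi\colon\{1,\dots,j\}\to\{1,\dots,k\}$, the map between orbit numbers induced by $(b_1,\dots,b_k)\mapsto(b_{\pi(1)},\dots,b_{\pi(j)})$. We call $\bB$ \emph{effective} if, for some numbering, the $n$-th table is computable from $n$.
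\end{definition}

For a finite signature this holds if and only if the theory is decidable and the number of orbits of $n$-tuples is computable. Indeed, the tables allow us to evaluate formulas. Conversely, one can search for the right number of satisfiable, pairwise inconsistent formulas. Decidability alone does not suffice~\cite{Sch}.

\begin{proposition}\label{prop:easy}
If $\bB$ has a full interpretation $\beta\colon P\to B$ in a finitely bounded homogeneous $\omega$-categorical algebra $\bA$, then $\bA$ and $\bB$ are effective.
\end{proposition}

\begin{proof}
Let $n$ be given. For some $d$, the axiom of $\Age(\bA)$ implies that the values of the terms of depth at most $d$ on any $n$ elements form a subalgebra. We find such a $d$ by enumerating proofs. We can then list the members of $\Age(\bA)$ with $n$ distinguished generators, up to isomorphism. By homogeneity these correspond to the orbits of $n$-tuples, so $\bA$ is effective.

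The set $P$ and the kernel of $\beta$ are fixed finite unions of orbits. By fullness, the orbits of $\bB$ are the images of the orbits of tuples from $P$. Two orbits of $n$-tuples have the same image if and only if they are the two halves of an orbit of $2n$-tuples $(\bar x,\bar y)$ with $\beta(\bar x)=\beta(\bar y)$. This can be read off the tables of $\bA$.
\end{proof}

\subsection{Relative amalgamation}
Our auxiliary structures are many-sorted, have no constants, and may have empty sorts. Some carry a \emph{label}, that is, additional data which is transported by isomorphisms and can be restricted to substructures. The classes below consist of finite structures and are closed under isomorphisms and substructures.

\begin{definition}\label{def:over}
Let $C\mapsto C^-$ be a map from a class $\cK'$ to a class $\cK$ which discards some sorts and respects isomorphisms and substructures. We say that $\cK'$ \emph{amalgamates over} $\cK$ if the following holds. Whenever $C_1,C_2\in\cK'$ intersect in a common substructure $C_0$, and $C_1^-,C_2^-$ are substructures of $D\in\cK$, there is $D'\in\cK'$ with $(D')^-=D$ which has $C_1$ and $C_2$ as substructures.
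\end{definition}

This property is transitive. In the situation of the definition, an element is \emph{old} if it lies in $C_1\cup C_2$, and \emph{new} otherwise. A tuple or set is \emph{one-sided} if it lies within $C_1$ or within $C_2$. A tuple is one-sided as soon as every pair of its entries, not necessarily distinct, is one-sided.

We need the following form of the well-known amalgamation property of semilattices, which we write with $\vee$.

\begin{lemma}\label{lem:semi}
Let $K_1,K_2$ be finite semilattices intersecting in a common subsemilattice $K_0$, and let $\Gamma$ be a finite set of further elements. There is a finite semilattice containing $\Gamma$, with subsemilattices $K_1$ and $K_2$, such that no element of $\Gamma$ is below an element of $K_1\cup K_2$, and distinct non-empty subsets of $\Gamma$ have distinct joins.
\end{lemma}

\begin{proof}
Order $K_1\cup K_2$ by the transitive closure of the two orders. This induces the given orders, and between comparable elements of different sides there lies an element of $K_0$. Hence joins in $K_i$ remain least upper bounds. Taking principal up-sets embeds $K_1$ and $K_2$, without further identifications, into the semilattice of all up-sets under intersection. Add a new least element $0$ to this semilattice and take the product with the power set of $\Gamma$. Identify $k\in K_1\cup K_2$ with $(k,\emptyset)$ and $\gamma\in\Gamma$ with $(0,\{\gamma\})$.
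\end{proof}

From now on we fix a countable $\omega$-categorical structure $\bB$. Let $\cK_0$ be the class of pairs $(P,\tp)$ where $P$ is a finite set and, for some map $\beta\colon P\to B$, the label $\tp$ sends each tuple $\bar x$ from $P$ to the orbit of $\beta(\bar x)$. We then say that $\beta$ \emph{induces} $\tp$. The map $\beta$ need not be injective.

\section{Actions}\label{sect:act}

If $\bB$ is effective, let $T(k)$ be the time that a fixed machine takes to print the $k$-th orbit table. Otherwise let $T(k)$ be the number of orbits of $k$-tuples. Put
\[ g(0):=1,\qquad g(k):=(g(k-1)+1)^2+T(k). \]
Then $g$ is increasing, $g(k)\geq 2^k$, and $g(k)\geq g(k-1)^2$. In the effective case, whether $g(k)\leq \ell$ can be decided in time polynomial in $k+\ell$.

\subsection{Tame actions}
An \emph{action} consists of a set of \emph{letters}, a set of \emph{states}, and a map assigning a state $z\cdot x$ to each state $z$ and letter $x$. A \emph{step} is a triple $(z,x,z\cdot x)$ with $z\cdot x\neq z$. A \emph{run} is a possibly empty sequence of consecutive steps. Its \emph{word} is the sequence of their letters.

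A word is \emph{tame} if, for every $k$, each factor with at most $k$ distinct letters has length less than $g(k)$. An action is \emph{tame} if the words of all its runs are tame. A finitely generated tame action is finite, and its size is bounded in terms of the number of generators.

Let $C$ be a subaction of both $E$ and $F$. The \emph{sum} $E\oplus_C F$ is the union of copies of $E$ and $F$ that meet exactly in $C$, with $z\cdot x:=z$ wherever neither copy defines a value. Its steps are just the steps of the summands. The set of \emph{histories} $H_C(E)$ consists of the pairs $(u,z)$ where $z$ is a state of $C$, and $u$ is a word over the letters of $C$ which is the word of a run of $E$ ending in $z$. A run with letters from $C$ stays in the summand where it starts, so $H_C(E\oplus_C F)=H_C(E)\cup H_C(F)$.

We use three observations.
\begin{enumerate}
\item[(F)] Say that $E$ \emph{folds into} $F$ if some map from $E$ to $F$ sends steps to steps. If so, and $F$ is tame, then $E$ is tame.
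\item[(S)] If a run in a sum over $C$ is cut at its states in $C$, then every piece lies in one summand.
\item[(R)] Suppose that $H_C(E)\subseteq H_C(F)$. If a run in $E\oplus_C F$ uses only letters of $F$ and ends in $F$, then some run of $F$ has the same word and the same end.
\end{enumerate}
For (F), note that the image of a run has the same length and no more letters. For (S), note that two steps sharing a state outside $C$ belong to the same summand. In (R), the run stays in $F$ once it has reached $F$. The part before this moment is a run of $E$ with letters and end in $C$, and can be replaced by a run of $F$.

\begin{definition}
A \emph{frame} is a finite tame action, with letters $P$ and states $Z$, together with an operation $\sigma\colon P^2\to Z$ and a linear order on $P\cup Z$, such that
\begin{itemize}
\item $z\leq z\cdot x$ for all $z\in Z$ and $x\in P$, and
\item every substructure with $n\geq 1$ letters has at least $g(n)$ states.
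\end{itemize}
\end{definition}

\subsection{Environments}
When two frames are amalgamated, letters from the two sides can take turns and produce a long run. To prevent this, we record what may be attached to a frame.

An \emph{extension} of a frame $C$ is a finite tame action that has $C$ as a subaction, and in which every non-empty run from a state $z$ of $C$ to a state $z'$ of $C$ satisfies $z<z'$. Extensions carry neither $\sigma$ nor an order, and we consider them up to isomorphism over $C$. By (S), sums of extensions satisfy the condition on the order, although they need not be tame.

Extensions $E$ and $F$ are \emph{compatible over $C$} if $H_C(E)=H_C(F)$ and $E\oplus_C F$ is tame.

\begin{definition}
An \emph{environment} of $C$ is a non-empty class of pairwise compatible extensions of $C$ which is closed under $\oplus_C$ and is maximal with these properties.
\end{definition}

By Zorn's lemma, every class of pairwise compatible extensions that is closed under sums lies in an environment. Moreover:
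\begin{enumerate}
\item[(M)] An extension $E$ that is compatible with every member of an environment $\cE$ belongs to $\cE$.
\end{enumerate}
Indeed, any sum of copies of $E$ and members of $\cE$ folds into $E\oplus_C F$ for some $F\in\cE$. So all these sums are tame and have the same histories, and maximality applies.

\begin{lemma}\label{lem:restr}
Let $C$ be a substructure of a frame $C'$, and let $\cF$ be an environment of $C'$. Exactly one environment of $C$ contains $\cF$. It consists of the extensions of $C$ that are compatible over $C$ with all members of $\cF$.
\end{lemma}

\begin{proof}
Let $\cE$ be the class described in the last sentence. Any $F,F'\in\cF$ are extensions of $C$ with the same histories over $C$, and $F\oplus_C F'$ folds into $F\oplus_{C'}F'$. So $\cF\subseteq\cE$.

Let $E\in\cE$ and $F\in\cF$, and put $G:=E\oplus_C F$. Cut a run of $G$ between states of $C'$ at all its states in $C'$. Each piece lies in $F$, or lies in $E$ and has both ends in $C$. Hence $G$ is an extension of $C'$. By (R) we have $H_{C'}(G)=H_{C'}(F)$. For $F'\in\cF$, the action
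\[ G\oplus_{C'}F'=E\oplus_C(F\oplus_{C'}F') \]
is tame. So $G\in\cF$ by (M).

It follows that $E'\oplus_C E\oplus_C F$ is tame for all $E,E'\in\cE$ and $F\in\cF$. Thus the members of $\cE$ are pairwise compatible and $\cE$ is closed under sums. Every pairwise compatible class containing $\cF$ is contained in $\cE$, which gives maximality and uniqueness.
\end{proof}

We call this environment the \emph{restriction} of $\cF$ to $C$. By uniqueness, restriction is transitive. The empty frame has just one environment.

Let $\cK_1$ be the class of frames labelled by a pair $(\cE,\tp)$, where $\cE$ is an environment and $(P,\tp)\in\cK_0$ for the set $P$ of letters. We map such a labelled frame to $(P,\tp)$.

\begin{proposition}\label{prop:K1}
$\cK_1$ amalgamates over $\cK_0$.
\end{proposition}

\begin{proof}
Let $C_0,C_1,C_2$ be as in Definition~\ref{def:over}, with environments $\cF_0,\cF_1,\cF_2$. Then $\cF_1,\cF_2\subseteq\cF_0$. Let $(P,\tp)$ be the given member of $\cK_0$.

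We define a frame $D$ with letters $P$. Its states are the old states and all triples $(x,y,u)$, where $(x,y)\in P^2$ is not one-sided and $u$ is a tame word over $P$. For these pairs put $\sigma(x,y):=(x,y,\varepsilon)$, where $\varepsilon$ is the empty word. Put $(x,y,u)\cdot x':=(x,y,ux')$ if $ux'$ is tame. Keep the operations of $C_1$ and $C_2$, and put $z\cdot x:=z$ in all remaining cases. Choose a linear order that extends the two given orders and in which triples with longer words come later.

Consider a substructure of $D$ with letters $x_1,\dots,x_n$, where $n\geq1$. If these are one-sided, they generate at least $g(n)$ old states. Otherwise some pair $(x,y)$ of them is not one-sided, and the substructure contains $(x,y,u)$ for every tame word $u$ over $x_1,\dots,x_n$. There are at least $g(n)$ such words, namely the prefixes of $(x_1\cdots x_n)^\omega$ of length less than $g(n)$.

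For $F_1\in\cF_1$ and $F_2\in\cF_2$, let $G(F_1,F_2)$ be obtained from $D$ by adding $F_1$ over $C_1$ and $F_2$ over $C_2$, with no further steps. Each of its runs lies in $F_1\oplus_{C_0}F_2$ or among the triples. Since $F_1,F_2\in\cF_0$, this action is tame. In particular $D$ is a frame.

Cut a run between states of $D$ at its states in $D$. Each piece is a step of $D$ or a run of some $F_i$ between states of $C_i$. So $G(F_1,F_2)$ is an extension of $D$. A run that uses letters of $D$ and ends in $D$ consists of a possibly empty initial part in some $F_i$, with letters and end in $C_i$, followed by a run of $D$. Hence the histories over $D$ do not depend on the choice of $F_1$ and $F_2$. Finally,
\[ G(F_1,F_2)\oplus_D G(F_1',F_2')=G(F_1\oplus_{C_1}F_1',\,F_2\oplus_{C_2}F_2'). \]
Therefore all these extensions lie in one environment $\cG$ of $D$.

Let $G=G(F_1,F_2)$ and $G'\in\cG$. Then $H_{C_1}(G')=H_{C_1}(G)=H_{C_1}(F_1)$, where the second equality is (R) applied to $F_2\oplus_{C_0}F_1$. Also, $F_1\oplus_{C_1}G'$ folds into $G\oplus_D G'$. By Lemma~\ref{lem:restr}, the restriction of $\cG$ to $C_1$ contains $\cF_1$, and by maximality it equals $\cF_1$. The same holds for $C_2$. So $D$ with the label $(\cG,\tp)$ is as required.
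\end{proof}

\subsection{Coding environments}
The next lemma shows that an environment contains little information. Its bound does not depend on how fast $g$ grows.

\begin{lemma}\label{lem:short}
Let $C$ be a frame with $m$ elements, and let $E_1,\dots,E_t$ be extensions of $C$ with the same histories. If their sum is not tame, then it has a run of length less than $(m+1)^2$ whose word is not tame.
\end{lemma}

\begin{proof}
For some $k\geq1$ there is a run of length $g(k)$ with at most $k$ letters. Suppose that $g(k)\geq(m+1)^2$. Since also $g(k)\geq g(k-1)^2$, we have $g(k)\geq(m+1)g(k-1)$.

The run visits states of $C$ in strictly increasing order. By (S) it therefore splits into at most $m+1$ pieces, each within one summand. Some piece, say in $E_i$, has length at least $g(k-1)$. As $E_i$ is tame, this piece uses $k$ letters. So all letters of the run belong to $E_i$, and the run stays in $E_i$ after this piece. By (R), its word is the word of a run of $E_i$. This contradicts the tameness of $E_i$.
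\end{proof}

Fix a frame $C$ with $m$ elements, and drop the index $C$. Let $E$ be an extension and $C\subseteq X\subseteq E$. The \emph{trace} of $E$ on $X$ is the extension with elements $X$ whose steps are the steps of $E$ within $X$. An extension is \emph{small} if it has at most $2(m+1)^2$ elements outside $C$. There are $2^{m^{O(1)}}$ small extensions.

A run as in Lemma~\ref{lem:short} lies in a sum of small traces of the summands. Every history of $E$ is also a history of a small trace of $E$. Indeed, if $C$ has $n\geq1$ letters, then the word of a history has length less than $g(n)$, and $g(n)\leq m$.

For a set $\Lambda$ of small extensions, let $E_\Lambda$ be their sum. Call $\Lambda$ \emph{complete} if $E_\Lambda$ is tame and $\Lambda$ contains every small extension $S$ such that $H(S)\subseteq H(E_\Lambda)$ and $S\oplus E_\Lambda$ is tame. Let $\cE_\Lambda$ be the class of extensions compatible with $E_\Lambda$.

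\begin{lemma}\label{lem:complete}
The map $\Lambda\mapsto\cE_\Lambda$ is a bijection from the complete sets to the environments of $C$, and $E_\Lambda\in\cE_\Lambda$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be complete. Then $E_\Lambda\in\cE_\Lambda$ by (F). Every small trace of a member of $\cE_\Lambda$ is in $\Lambda$ by completeness, and every member of $\Lambda$ is a trace of $E_\Lambda$. So $\cE_\Lambda$ determines $\Lambda$.

Let $E,F\in\cE_\Lambda$. If $E\oplus F\oplus E_\Lambda$ were not tame, then by Lemma~\ref{lem:short} some sum of three members of $\Lambda$ would not be tame. But such a sum folds into $E_\Lambda$. So $E$ and $F$ are compatible and $E\oplus F\in\cE_\Lambda$. The class is maximal because it contains $E_\Lambda$ and everything compatible with it.

Conversely, let $\cE$ be an environment and let $\Lambda$ be the set of small traces of its members. Then $E_\Lambda$ is a trace of a member of $\cE$ and has all the histories of that member. So $E_\Lambda\in\cE$ by (M).

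To see that $\Lambda$ is complete, let $S$ be small with $H(S)\subseteq H(E_\Lambda)$, and suppose that $E:=S\oplus E_\Lambda$ is tame. Let $F\in\cE$. If $E\oplus F$ were not tame, then by Lemma~\ref{lem:short} neither would be $E\oplus S'$ for some $S'\in\Lambda$. But $E\oplus S'$ folds into $E$. Hence $E\in\cE$ by (M), and $S\in\Lambda$. Finally $\cE\subseteq\cE_\Lambda$, so the two are equal.
\end{proof}

\begin{proposition}\label{prop:codes}
The labels of a frame with $m$ elements can be coded injectively, and invariantly under isomorphisms, by binary strings of length $2^{m^{O(1)}}$. If $\bB$ is effective, then in time $2^{m^{O(1)}}$ one can decide whether a string is a code, and whether a code for a substructure is the restriction of a given code.
\end{proposition}

\begin{proof}
Use the order to identify the frame with $\{1,\dots,m\}$. We code $(\cE_\Lambda,\tp)$ by the characteristic vector of $\Lambda$ and the number of the orbit $\tp(x_1,\dots,x_n)$, where $x_1<\dots<x_n$ are the letters. Every orbit can occur, and there are at most $T(n)\leq m$ of them. In the effective case, the $n$-th orbit table is computed in time at most $m$.

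An action with $N$ elements is tame if and only if it has no cycle and, for every set of $k\leq\log_2N$ letters, the longest run over these letters is shorter than $g(k)$. This can be tested in time $N^{O(\log N)}$. The histories of a tame extension are found by trying all words of length at most $m$. So completeness, and compatibility of extensions of size $2^{m^{O(1)}}$, can be tested in the stated time.

Let $C$ be a substructure of $C'$, and let $\Lambda$ and $\Lambda'$ be complete for $C$ and $C'$, respectively. It suffices to show that $\cE_{\Lambda'}$ restricts to $\cE_\Lambda$ if and only if $E_\Lambda$ and $E_{\Lambda'}$ are compatible over $C$. Necessity is clear.

Suppose that they are compatible. As in Lemma~\ref{lem:restr}, the sum $G:=E_\Lambda\oplus_C E_{\Lambda'}$ is an extension of $C'$ with the same histories as $E_{\Lambda'}$. Since $G\oplus_{C'}E_{\Lambda'}$ folds into $G$, we have $G\in\cE_{\Lambda'}$. For every $F\in\cE_{\Lambda'}$, the sum $E_\Lambda\oplus_C F$ folds into $G\oplus_{C'}F$ and is therefore tame. So the restriction of $\cE_{\Lambda'}$ contains $E_\Lambda$. It is thus contained in $\cE_\Lambda$, and equal to it by maximality.
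\end{proof}

\section{Semilattices}\label{sect:semi}

We now store the labels in a finite signature. The difficulty is that in an amalgam, the label of a set that is not one-sided must be stored at elements on which neither side has already prescribed a value.

Fix large constants $r$ and $q$. Write $C$ for the union of the two sorts of a frame; an operation with arguments in $C$ stands for one symbol for each choice of sorts. Add two semilattice sorts $K$ and $K'$, operations
\[ p\colon C^2\to K,\qquad h\colon K\times C^r\to K', \]
and unary relations $Q_1,\dots,Q_q$ on $K'$.

Let $X$ be a substructure of the frame with $m\geq1$ elements. Let $\cU(X)$ be the set of those $U\subseteq X^r$ that contain $(x,\dots,x)$ for every $x\in X$. Note that $U$ determines $X$. Put
\[ c(X):=\bigvee_{x,y\in X}p(x,y),\qquad a(X,U):=\bigvee_{\bar u\in U}h(c(X),\bar u). \]
The elements $a(X,U)$, for $U\in\cU(X)$, are the \emph{addresses} of $X$. The order of $X$ induces a lexicographic order on $\cU(X)$. So the truth values $Q_j(a(X,U))$ form a string of length $q\cdot2^{m^r-m}$, the string \emph{stored at} $X$. We choose $r$ and $q$ so that this length exceeds the bounds on length and, if $\bB$ is effective, on time in Proposition~\ref{prop:codes}. We pad the codes to exactly this length.

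Let $\cK_2$ be the class of finite structures in this signature in which $K$ and $K'$ are semilattices, and $C$ is a frame that has a label $\lambda$ with the following property. For every non-empty substructure $X$ of $C$,
\begin{itemize}
\item the addresses of $X$ are pairwise distinct, and
\item the string stored at $X$ is the code of the restriction of $\lambda$ to $X$.
\end{itemize}
The label $\lambda$ is determined by the structure. So $\cK_2$ is a class of ordinary structures of finite signature, with a map to $\cK_1$. It is uniformly locally finite, because frames and semilattices are.

\begin{proposition}\label{prop:K2}
$\cK_2$ amalgamates over $\cK_1$.
\end{proposition}

\begin{proof}
Let $C_1,C_2\in\cK_2$ and the labelled frame $(D,\lambda)$ be given. Amalgamate the sorts $K$ by Lemma~\ref{lem:semi}, with one element $p(x,y)$ of $\Gamma$ for each pair from $D$ that is not one-sided. Then amalgamate the sorts $K'$, with one element $h(c,\bar u)$ of $\Gamma$ for each tuple $(c,\bar u)$ that is not one-sided.

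If a substructure $X$ of $D$ is one-sided, then its addresses are old and already store the right string. Otherwise some pair from $X$ is not one-sided, so $c(X)$ is new. Then all the elements $h(c(X),\bar u)$ belong to the second set $\Gamma$. Hence $a(X,U)$ is new and determines $U$, and thus also $X$. We are therefore free to define the $Q_j$ on these addresses as $\lambda$ requires.
\end{proof}

A \emph{configuration} of a structure is the relational structure induced on a finite non-empty subset by the sorts, the relations, and the graphs of the operations. Call a class $\cK$ of finite structures of finite signature \emph{NP-bounded} if there is an isomorphism-closed class $\cN$ in NP such that $\cK$ consists of all finitely generated structures with no configuration in $\cN$. This requires in particular that avoiding $\cN$ forces local finiteness.

\begin{proposition}\label{prop:NP}
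If $\bB$ is effective, then $\cK_2$ is NP-bounded.
\end{proposition}

\begin{proof}
Let $\cN$ consist of the configurations that contain one of the following, together with the values of all subterms involved.
\begin{enumerate}[label=(\alph*)]
\item A violation of the axioms of semilattices, of the axioms of linear orders, or of $z\leq z\cdot x$.
\item A cycle of steps, or a run without repeated states whose word is not tame.
\item A set closed under $\cdot$ and $\sigma$ with $n\geq1$ letters and fewer than $g(n)$ states.
\item A set $X$ closed under $\cdot$ and $\sigma$, and distinct $U,U'\in\cU(X)$ with $a(X,U)=a(X,U')$.
\item A frame $X$ with pairwise distinct addresses, and the addresses of all its non-empty substructures, such that the stored strings are not the codes of a label of $X$ and its restrictions.
\end{enumerate}
Items (a)--(d) have witnesses of polynomial size that can be checked in polynomial time. In (e), if $X$ has $m$ elements, then the configuration has at least $2^{m^r-m}$ elements. After guessing $X$ and checking this bound, the remaining tests take polynomial time by Proposition~\ref{prop:codes} and the choice of $r$. So $\cN$ is in NP.

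Members of $\cK_2$ avoid $\cN$. Conversely, let a finitely generated structure avoid $\cN$. Its action is finitely generated and tame by (b), hence finite. By (a), the sorts $K$ and $K'$ are then finitely generated semilattices, hence finite. By (a), (c), (d) and (e), the structure is in $\cK_2$.
\end{proof}

\section{Lists}\label{sect:lists}

This section is independent of the previous two.

\begin{proposition}\label{prop:K3}
Let $\cK$ be an NP-bounded class of finite structures without constants. There is a universal sentence, in a finite signature with additional sorts and symbols, whose finitely generated models are finite and form a class that amalgamates over $\cK$.
\end{proposition}

The sentence forces every potential certificate for a forbidden configuration to be built and tested. An arbitrary model may also contain elements that only pretend to be certificates. We must ensure that in an amalgam such elements never interact with elements from the other side.

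\subsection{The program}
Let $\cN$ witness that $\cK$ is NP-bounded. Fix a polynomial-time verifier for $\cN$ and a number $r$ such that every member of $\cN$ with $m\geq2$ elements has a certificate of length exactly $m^r$.

Let $C$ be a structure in the signature of $\cK$, with an additional linear order $\prec$, which we extend lexicographically to $C^r$. A \emph{list} is a non-empty sequence
\[ (\bar u_1,i_1),\dots,(\bar u_t,i_t),\qquad \bar u_1\prec\dots\prec\bar u_t\text{ in }C^r,\quad i_1,\dots,i_t\in\{0,1\}. \]
It is a \emph{refutation} if the verifier accepts the configuration on the entries of the $\bar u_j$ with the certificate $i_1\cdots i_t$.

View a list as a structure on its positions. It has relations for the first position, the last position, the successor, and the two bits. It also has \emph{entry relations}, which say that specified entries at given positions are equal, are ordered by $\prec$, or satisfy a relation of the configuration.

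Every polynomial-time property of finite structures with a successor relation and with first and last element is expressible in Datalog with negated input relations (\cite{Pap}; see also~\cite{AHV}). Here the negations of first, last, successor and the bits can be expressed by these relations themselves and by inequalities between entries. So there is a Datalog program $\Pi$, in which only entry relations are negated, that derives $\Goal$ exactly on the refutations. We may assume that every rule contains a variable.

\subsection{The axioms}
Write $C$ for the union of the original sorts. Add the order $\prec$ on $C$ and three sorts:
\begin{itemize}
\item a sort $K$, with $\vee$ and $p\colon C^2\to K$;
\item a sort $Y$, with operations $s\colon K\times C\to Y$, $\cdot\colon Y\times C\to Y$, $\kappa\colon Y\to K$ and $\last\colon Y\to C$, and a relation $M\subseteq Y\times C$;
\item a sort $W$, with operations $s_i\colon Y\times C^r\to W$ and $\cdot_i\colon W\times C^r\to W$ for $i\in\{0,1\}$, a map $\last\colon W\to C^r$ given by $r$ unary operations, and a relation $L\subseteq W\times C^2$.
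\end{itemize}
For each of $\First$, $\Suc$, $\Bit_0$, $\Bit_1$ and the derived predicates of $\Pi$, of arity $a$ say, we also add a relation of the same name on $W\times C^{ar}$.

The first axioms are the following.
\begin{enumerate}[label=(A\arabic*)]
\item $\prec$ is a linear order, $K$ is a semilattice, no one-element configuration of $C$ is in $\cN$, and $\Goal(w)$ never holds.
\item $\kappa(s(c,x))=c$ and $\last(s(c,x))=x$. If $\last(y)\prec x$, then $\kappa(y\cdot x)=\kappa(y)$ and $\last(y\cdot x)=x$. Otherwise $y\cdot x=y$.
\item $M(y,\last(y))$ holds. If $M(y,x')$, $\last(y)\prec x$ and $p(x',x)\leq\kappa(y)$, then $M(y\cdot x,x')$.
\item $\last(s_i(y,\bar u))=\bar u$. If $\last(w)\prec\bar u$, then $\last(w\cdot_i\bar u)=\bar u$. Otherwise $w\cdot_i\bar u=w$.
\end{enumerate}
For $y\in Y$, let $L(y,x,x')$ abbreviate
\[ M(y,x)\wedge M(y,x')\wedge p(x,x')\leq\kappa(y). \]
The remaining axioms are \emph{guarded}. For all variables $x,x'$ of the axiom that range over $C$, not necessarily distinct, (A5) has the additional premise $L(y,x,x')$, and (A6) and (A7) have the additional premise $L(w,x,x')$.
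\begin{enumerate}[label=(A\arabic*),start=5]
\item The element $w'=s_i(y,\bar u)$ satisfies $\First(w',\bar u)$, $\Bit_i(w',\bar u)$ and $L(w',x,x')$.
\item If $\last(w)=\bar v\prec\bar u$, then $w'=w\cdot_i\bar u$ satisfies $\Bit_i(w',\bar u)$ and $\Suc(w',\bar v,\bar u)$. Under the same premise, $R(w,\bar x)$ implies $R(w',\bar x)$ for each $R\in\{L,\First,\Suc,\Bit_0,\Bit_1\}$.
\item The rules of $\Pi$ hold with the parameter $w$.
\end{enumerate}
In (A7), a position variable becomes an $r$-tuple $\bar u$ with the premise $\Bit_0(w,\bar u)\vee\Bit_1(w,\bar u)$. Being the last position becomes $\last(w)=\bar u$, and entry relations become atomic formulas about $C$.

Let $\cK'$ be the class of finitely generated models of (A1)--(A7). Proposition~\ref{prop:K3} follows from the next two lemmas.

\begin{lemma}
In every model, $C$ has no configuration in $\cN$. Every finitely generated model is finite.
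\end{lemma}

\begin{proof}
Suppose that the configuration on $X=\{x_1\prec\dots\prec x_m\}$ is in $\cN$. Then $m\geq2$ by (A1). Put
\[ c:=\bigvee_{x,x'\in X}p(x,x'),\qquad y:=s(c,x_1)\cdot x_2\cdots x_m. \]
By (A2) and (A3), $L(y,x,x')$ holds for all $x,x'\in X$. Let $\bar u_1\prec\dots\prec\bar u_t$ enumerate $X^r$, let $i_1\cdots i_t$ be a certificate, and put
\[ w:=s_{i_1}(y,\bar u_1)\cdot_{i_2}\bar u_2\cdots\cdot_{i_t}\bar u_t. \]
By (A4)--(A6) and induction along this term, all guards on $X$ hold at $w$, and so do all the facts describing this refutation. Then (A7) yields $\Goal(w)$, contrary to (A1).

Now take finitely many generators. Those in $C$, together with the values of $\last$ on those in $Y$ and $W$, generate a substructure $C'$ of $C$. It avoids $\cN$, so it is finite. The generators in $K$, the values of $\kappa$ on generators, and the values of $p$ on $C'$ generate a finite semilattice $K'$.

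Starting from the generators in $Y$ and from $s(K'\times C')$, apply all increasing sequences of elements of $C'$. This gives a finite set $Y'$. By (A2) it is closed under the action of $C'$, and $\kappa$ and $\last$ map it into $K'$ and $C'$. The same argument with (A4) applies to $W$. We have found a finite substructure containing the generators.
\end{proof}

\begin{lemma}
$\cK'$ amalgamates over $\cK$.
\end{lemma}

\begin{proof}
Let $C_1,C_2\in\cK'$ and $D\in\cK$ be given. Extend the two orders $\prec$ to a linear order on $D$. Amalgamate the sorts $K$ by Lemma~\ref{lem:semi}, with one element $p(x,x')$ of $\Gamma$ for each pair from $D$ that is not one-sided.

\medskip\noindent\textbf{The sort $Y$.}
On one-sided arguments the operations are given. On all other arguments, let $s(c,x)$ be a new formal term. Let $y\cdot x$ be a new formal term if $\last(y)\prec x$, and $y$ otherwise. Define $\kappa$ and $\last$ on new terms by (A2), and iterate. Since $\last$ increases, only finitely many terms arise.

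Let $M(y,x)$ hold for every new $y$. For old $y$, let it hold exactly if it holds in $C_1$ or $C_2$. Only the second part of (A3) needs checking, and only when $y\cdot x$ is old. In that case $(y,x)$ is one-sided. So is $(y,x')$, because $M(y,x')$ holds. So is $(x',x)$, because $p(x',x)$ is below the old element $\kappa(y)$. Hence the whole instance lies in one side, where it is satisfied. For the same reasons,
\begin{equation}\label{eq:side}
\text{if $y$ is old and $L(y,x,x')$ holds, then $(y,x,x')$ is one-sided.}
\end{equation}

\medskip\noindent\textbf{The sort $W$.}
Add formal terms in the same way, following (A4). A new term starts either with a new value $s_i(y,\bar u)$ or with an old element of $W$. Call the terms of the first kind \emph{genuine}. Each genuine term spells out a list in $D$. We define the relations at $w$ as follows.
\begin{itemize}
\item If $w$ is old, a fact holds exactly if it holds in $C_1$ or $C_2$.
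\item If $w$ is genuine, then $L(w,x,x')$ always holds, the relations $\First$, $\Suc$, $\Bit_0$, $\Bit_1$ describe the list of $w$, and the derived predicates are those that $\Pi$ computes on this list.
\item At all other new terms, no fact holds.
\end{itemize}
As $D$ avoids $\cN$, no list is a refutation. So $\Goal$ holds nowhere.

Consider an instance of (A5) whose guard holds. If $w'$ is new, it is genuine and the conclusions hold. Otherwise $y$ is old. By~\eqref{eq:side} the instance is then one-sided, and it is satisfied in its side.

Consider an instance of (A6) or (A7) whose guard holds. Then $w$ is genuine or old. In the first case the instance is satisfied by construction. In the second case the guard makes every pair of values of variables one-sided. So the instance lies in one side, where it is satisfied.
\end{proof}

\section{The Characterisation}\label{sect:proofs}

\subsection{Interpretations}

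\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:all}]
The implication from (2) to (1) in Theorem~\ref{thm:main} is Proposition~\ref{prop:easy}.

For Theorem~\ref{thm:all}, put $\cK:=\cK_2$. If $\bB$ is effective, let $\cK$ instead be the class obtained from $\cK_2$ by Propositions~\ref{prop:NP} and~\ref{prop:K3}. This class is also uniformly locally finite, since otherwise compactness would give an infinite finitely generated model of its axiom. In both cases $\cK$ has a finite signature and amalgamates over $\cK_0$, by Propositions~\ref{prop:K1} and~\ref{prop:K2} and transitivity.

Turn each member of $\cK$ into an algebra on the disjoint union of its sorts and two distinct constants $0$ and $1$. Sorts and relations are replaced by their characteristic functions, and operations return $0$ on arguments of the wrong sorts. This preserves embeddings in both directions. It also preserves the property of being axiomatised by a universal sentence. We keep the name $\cK$.

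Let $\cK^*$ be the class of pairs $(C,\beta)$, where $C\in\cK$ and $\beta$ is a map from the letters of $C$ to $B$ that induces the label $\tp$ determined by $C$. We regard $\beta$ as a countable family of unary relations. If $(C_1,\beta_1)$ and $(C_2,\beta_2)$ intersect in a common substructure, then $\beta_1\cup\beta_2$ induces a member of $\cK_0$, over which $C_1$ and $C_2$ can be amalgamated. All members contain the algebra $\{0,1\}$, so $\cK^*$ is a Fra\"iss\'e class.

Let $(\bA,\beta)$ be its limit, and let $P$ be the set of letters of $\bA$. Definition~\ref{def:over} with empty sides shows that every member of $\cK_0$ comes from a member of $\cK$. Hence $\beta\colon P\to B$ is surjective.

The age of $\bA$ is $\cK$. Let $C$ be a finite subalgebra of $\bA$, and let $D\in\cK$ extend $C$. Choose $\beta'$ with $(D,\beta')\in\cK^*$. The maps $\beta$ and $\beta'$ send the letters of $C$ to tuples in the same orbit. After composing $\beta'$ with an automorphism of $\bB$, we may assume that they agree there. Then $D$ embeds into $\bA$ over $C$. So $\bA$ is homogeneous, and therefore $\omega$-categorical. If $\bB$ is effective, then $\bA$ is finitely bounded.

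Let $\alpha\in\Aut(\bB)$. Then $(\bA,\alpha\circ\beta)$ is also a Fra\"iss\'e limit of $\cK^*$. By uniqueness of the limit, there is $\hat\alpha\in\Aut(\bA)$ with $\beta\circ\hat\alpha=\alpha\circ\beta$. Consequently, if $\beta^{-1}(R)$ is preserved by $\Aut(\bA)$, then $R$ is preserved by $\Aut(\bB)$. Conversely, the orbit of $\beta(\bar x)$ is determined by the isomorphism type of $\bar x$ in the subalgebra that it generates. So preimages of orbits are preserved by $\Aut(\bA)$. As both structures are $\omega$-categorical, $\beta$ is a full interpretation.
\end{proof}

\subsection{Equation systems}
The \emph{discriminator} on a set is the operation $d$ with $d(x,x,z)=z$, and $d(x,y,z)=x$ for $x\neq y$. We use the following facts (see~\cite{McK} and \cite[IV.9]{BS}). Suppose that a universal sentence in a finite functional signature implies that $d$ is the discriminator and that two constants are distinct. Then its models are simple, and they generate a finitely based, congruence distributive variety. They are its subdirectly irreducible members, and every finite member is a direct product of them.

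\begin{proof}[Proof of Corollary~\ref{cor:csp}]
The structures in (3) belong to (2): the age is axiomatised by the identities together with the absence of one-element subalgebras. The structures in (2) belong to (1) by Proposition~\ref{prop:easy}.

Let $R_1,\dots,R_k$ be definable in an effective structure $\bB$, and take $\bA$ and $\beta$ from the proof above. Expand $\bA$ by the discriminator and by the characteristic functions $\chi_i$ of the relations $\beta^{-1}(R_i)$. These operations have quantifier-free definitions and preserve all subalgebras. So $\bA$ remains finitely bounded and homogeneous. The equations $\chi_i(\bar x)=1$ define on $A$ a structure that is homomorphically equivalent to $(B;R_1,\dots,R_k)$.

The models of the axiom of $\bA$ generate a finitely based variety. It is locally finite, because the models are uniformly locally finite. Its non-trivial finite members are the non-empty finite products of members of $\Age(\bA)$, and they all contain $\{0,1\}$.

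By congruence distributivity and simplicity, an embedding $\prod_{i\in I}C_i\to\prod_{j\in J}D_j$ of such products is given by a surjection $f\colon J\to I$ and embeddings $C_{f(j)}\to D_j$. Suppose that a second embedding, into $\prod_{j'\in J'}D'_{j'}$, is given by $f'\colon J'\to I$. For each pair with $f(j)=f'(j')$, amalgamate $D_j$ and $D'_{j'}$ over $C_{f(j)}$. The product of these amalgams is an amalgam of the two embeddings. So the variety has a generic algebra.

A system of equations is solvable in a product if and only if it is solvable in every factor. Hence the generic algebra and $\bA$ have the same solvable finite systems of equations, and the equations $\chi_i(\bar x)=1$ define the required structure.
\end{proof}

\begin{corollary}\label{cor:hard}
If $\bA$ is a finitely bounded homogeneous $\omega$-categorical algebra, then $\Csp(\bA,\neq)$ is decidable. Every decidable problem has a polynomial-time many-one reduction to $\Csp(\bA,\neq)$ for the generic algebra $\bA$ of some finitely based locally finite variety of finite signature.
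\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:easy}. For the second we encode words by cliques, following~\cite{BG,GJKMP}. Let $\mathcal L$ be a decidable set of non-empty binary words. Let $S_w$ be the structure on the positions of a word $w$ with relations for first, last, successor and the bits, and with a relation $N$ that holds for all pairs of distinct positions.

Consider the finite structures in which $N$ is irreflexive and which admit no homomorphism from any $S_w$ with $w\notin\mathcal L$. They form a decidable class with free amalgamation, so its limit is effective. A homomorphism $S_v\to S_w$ exists only if $v=w$. Hence $S_w$ maps to the limit if and only if $w\in\mathcal L$. Now apply Corollary~\ref{cor:csp}.
\end{proof}

\section{Conclusion and Future Work}

In the relational setting, finite boundedness and homogeneity impose strong limits on orbit growth and on complexity. For $\omega$-categorical algebras, the only limit they impose on fully interpreted structures is effectiveness. In particular, each known effective $\omega$-categorical template yields a finitely based example. For instance, if $\mathrm P\neq\mathrm{NP}$, then the coNP-intermediate CSP of a homogeneous digraph from~\cite{BG} occurs in Corollary~\ref{cor:csp}(3), since that digraph has a decidable age. Three questions remain.

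\begin{itemize}
\item Our algebras have finitely axiomatised \emph{universal} theories. Is every effective $\omega$-categorical structure interpretable in an $\omega$-categorical structure whose complete theory is finitely axiomatisable?
\item The passage to a variety in Corollary~\ref{cor:csp} preserves the CSP, but we have not shown that it preserves the interpretation. Can the algebra in Theorem~\ref{thm:main} be chosen to be the generic algebra of a finitely based variety?
\item Corollary~\ref{cor:csp} describes the problems obtained from equations of prescribed shapes. The unrestricted problem $\Csp(\bA,\neq)$ may be harder. Which polynomial-time degrees does it have when $\bA$ is finitely bounded, homogeneous and $\omega$-categorical?
\end{itemize}

\end{document}
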